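\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm, amsmath, amsfonts}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\patt}{\mathrm{PATT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp limits on bias amplification in transported difference-in-differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Difference-in-differences (DID) studies estimate effects among the treated. Renson, Matthay and Rudolph showed how to carry these effects to a target population by standardizing over measured confounders. Their formula requires that no unmeasured confounder modify the effect, and they advise adjusting for as many confounders as one can. We ask whether a further adjustment is at least harmless when that requirement fails, and show that it is not. Suppose treatment follows a logistic model, the effect is monotone in an unmeasured confounder, and the measured confounders are independent of it and do not modify the effect. We compare their formula with weights that ignore treatment status, which amount to no adjustment when the two populations have the same covariate distribution. The formula is at least as biased, for all distributions of the confounders and all treatment rates, if and only if the unmeasured and measured odds ratios of treatment are at most $17+12\sqrt2\approx34$ and $49+20\sqrt6\approx98$. We also find the exact worst-case factor by which the bias grows. A limiting case gives a sharp bound on the classical bias amplification caused by adjusting for an instrument. We extend the direction of the result to other links and to many confounders, and determine how strongly a confounder must modify the effect for adjustment to be safe.
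\end{abstract}

\section{Introduction}
Difference-in-differences (DID) is widely used to evaluate policies when some confounders are unmeasured \cite{abadie,lechner}. Under parallel trends it identifies an average effect among the treated members of the study sample. The decisions that such a study informs often concern another population, in which a different share of units is treated.

Renson, Matthay and Rudolph \cite{renson} extended transportability methods \cite{dahabreh} to this setting. They observed that treatment is a collider between population membership and the unmeasured confounders (see also \cite{chiu}). Two treated groups can therefore differ in those confounders even when the populations they come from do not. The authors identified the effect among the treated in the target by assuming that unmeasured confounders do not modify the effect, a condition they call $U$-homogeneity. Because it is hard to defend, they recommended adjusting for as many confounders as possible, so that it is needed for fewer variables.

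This advice will often lead an investigator to standardize over a confounder that is not itself an effect modifier. Evidence from randomized trials suggests that only precision is at stake: in simulations, Webster-Clark et al.\ \cite{webster} found that such variables did not amplify the bias from omitted modifiers. For internal validity the situation is different. Adjusting for an instrument multiplies confounding bias by $1/(1-R^2)$ in linear models \cite{pearl,wooldridge,middleton}, and Ding, VanderWeele and Robins \cite{ding} gave monotonicity conditions under which the bias also grows in nonlinear models. Their work is the closest to ours, and the ordering arguments below follow its idea. Other work studies the sign and size of collider bias \cite{jiang,nguyen}, or the sensitivity of a transported effect to unmeasured modifiers \cite{asiaee}. To our knowledge, it has not been asked what standardization does to the collider bias in transported DID. Nor do we know of a sharp bound on amplification that allows arbitrary confounder distributions in a logistic model, even for internal validity.

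This paper answers the question and supplies the bound. Balancing a measured confounder between the two treated groups pushes an unmeasured one further out of balance. We determine exactly when this is guaranteed to increase the bias, and how large the increase can be. Section \ref{sec:prelim} sets out the data and the transport formula, and Section \ref{sec:bias} gives the main results. Section \ref{sec:est} covers estimation, Section \ref{sec:ex} works through an example, and Section \ref{sec:disc} discusses limitations. Proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We use the data structure of \cite{renson}. Let $S=1$ indicate the study sample and $S=0$ the target population. Baseline covariates $W$ and a binary treatment $A$ are recorded in both. The outcomes $Y_0$ and $Y_1$, before and after treatment, are recorded only when $S=1$. Write $Y_t(a)$ for potential outcomes and $\pi(w)=P(A=1\mid W=w,S=1)$ for the propensity score in the sample. The estimand is the population average treatment effect in the treated,
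\[
\patt=\E[Y_1(1)-Y_1(0)\mid A=1,S=0].
\]
Its counterpart with $S=1$ is the SATT.

\subsection{Difference-in-differences and the transport formula}
\begin{assumption}\label{a:did} (DID in the sample)
There is no interference, $Y_t=Y_t(A)$, $Y_0(1)=Y_0(0)$, $0<\pi(W)<1$, and $\E[Y_1(0)-Y_0(0)\mid W,A,S=1]$ does not depend on $A$.
\end{assumption}
\begin{assumption}\label{a:pos} (Positivity of selection)
The law of $W$ given $S=0$ is absolutely continuous with respect to its law given $S=1$.
\end{assumption}
Let $m_a(w)=\E[Y_1-Y_0\mid W=w,A=a,S=1]$ and $\eta=m_1-m_0$. Under Assumption \ref{a:did}, $\eta(w)$ is the average effect among treated sample members with $W=w$ \cite{abadie}. Assumption \ref{a:pos} allows us to average it over the target. The transport formula of \cite{renson} is
\begin{equation}\label{eq:psi}
\psi=\E[\eta(W)\mid A=1,S=0].
\end{equation}
The g-computation, weighted and doubly robust estimators of the PATT proposed there all estimate $\psi$. They therefore share the bias $\psi-\patt$ when $U$-homogeneity fails.

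\section{Bias of transported treatment effects}\label{sec:bias}

\subsection{Motivating example}
Consider a hypothetical version of the smoke-free housing study in \cite{renson}, in which each building chooses whether to ban smoking. Poor ventilation is unmeasured, and it makes a ban both more likely and more effective. Having an on-site manager is measured. It makes a ban more likely and affects nicotine levels and trends, but it does not change the effect of a ban. In the target population, a subsidy raises the odds of adoption.

A building that adopted a ban without a manager probably had another reason to do so, namely poor ventilation. DID therefore finds a larger effect in buildings without managers. The subsidy draws in buildings with fewer reasons to adopt, so the treated target has fewer managers and also better ventilation. Formula \eqref{eq:psi} responds to the first difference by giving more weight to buildings without managers. This makes the weighted sample worse ventilated, when it needed to be better ventilated.

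\subsection{Two ways to standardize}
Formula \eqref{eq:psi} weights the treated sample in proportion to
\[
\frac{P(S=0\mid W)}{P(S=1\mid W)}\times\frac{P(A=1\mid W,S=0)}{\pi(W)}.
\]
The first factor corrects for differences between the populations. The second corrects for the imbalance created by conditioning on treatment. Keeping only the first gives
\begin{equation}\label{eq:psio}
\psi^\circ=\frac{\E[\pi(W)\eta(W)\mid S=0]}{\E[\pi(W)\mid S=0]}.
\end{equation}
Both formulas use $W$ to secure parallel trends. If $W$ has the same distribution in the two populations, then $\psi^\circ$ is the SATT, and we are comparing transporting over $W$ with not doing so.

\subsection{Amplification under a logistic treatment model}
Let $F(x)=1/(1+e^{-x})$, and let the scalar $U$ be the total contribution of the unmeasured confounders to the log odds of treatment.
\begin{assumption}\label{a:ind} (Common latent distribution)
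$U\ind(W,S)$.
\end{assumption}
\begin{assumption}\label{a:logit} (Logistic treatment model)
$P(A=1\mid U,W,S)=F(\alpha_S+X+U)$, where $X$ is a function of $W$. The variable $X$ lies in an interval of length $\log\Lambda$, and $U$ lies in an interval of length $\log\Gamma$, with $1<\Lambda<\infty$ and $1<\Gamma\le\infty$.
\end{assumption}
\begin{assumption}\label{a:mono} (Monotone modification by $U$)
$\E[Y_1(1)-Y_1(0)\mid U,W,S,A]=\tau(U)$, where $\tau$ is monotone and $\E|\tau(U)|<\infty$.
\end{assumption}
Assumption \ref{a:ind} is implied by the causal diagram in Figure 1b of \cite{renson}. Assumption \ref{a:logit} is a logistic sensitivity model \cite{rosenbaum} with a separate intercept for each population. The constants $\Lambda$ and $\Gamma$ bound the odds ratios due to the measured and unmeasured confounders. Their distributions are otherwise arbitrary, and that of $W$ may differ between populations. Assumption \ref{a:mono} replaces $U$-homogeneity, which is the case of constant $\tau$. It lets $W$ affect outcome levels and trends, so $W$ need not be an instrument.

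If $\tau(U)$ is constant or $\alpha_0=\alpha_1$, then $\psi=\psi^\circ=\patt$. Otherwise $\psi\ne\patt$, and we define
\begin{equation}\label{eq:phi}
\phi=\frac{\psi-\psi^\circ}{\psi-\patt},\qquad\text{so that}\qquad \psi^\circ-\patt=(1-\phi)(\psi-\patt).
\end{equation}
Thus $\phi$ is the share of the bias of $\psi$ that comes from the second factor in its weights.

\begin{theorem}\label{t:when} (When adjustment always increases bias)
The inequality $|\psi^\circ-\patt|\le|\psi-\patt|$ holds for every distribution satisfying Assumptions \ref{a:did}--\ref{a:mono} if and only if
\[
\Gamma\le17+12\sqrt2\approx33.97\qquad\text{and}\qquad\Lambda\le49+20\sqrt6\approx97.99 .
\]
If $\Gamma$ and $\Lambda$ are both at most $17+12\sqrt2$, then $\psi^\circ$ lies between the PATT and $\psi$. In that case $\psi^\circ\neq\psi$ unless $\alpha_0=\alpha_1$, $\tau(U)$ is constant, or $X$ is constant in the target.
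\end{theorem}

\begin{theorem}\label{t:size} (Size of the amplification)
Under Assumptions \ref{a:did}--\ref{a:mono},
\[
\phi\le\kappa(\Lambda)\equiv\max\left\{\frac{(\sqrt\Lambda-1)^2}{4\sqrt\Lambda},\ \Big(\frac{\Lambda-1}{\Lambda+1}\Big)^2\right\}.
\]
When $\Gamma=\infty$, the supremum of $\phi$ equals $\kappa(\Lambda)$, and
\[
\sup\frac{|\psi-\patt|}{|\psi^\circ-\patt|}=
\begin{cases}
\max\left\{\dfrac{4\sqrt\Lambda}{6\sqrt\Lambda-\Lambda-1},\ \dfrac{(\Lambda+1)^2}{4\Lambda}\right\}&\text{if }\Lambda<17+12\sqrt2,\\[2ex]
\infty&\text{otherwise.}
\end{cases}
\]
In the second case the ratio is unbounded for every $\Gamma>1$.
\end{theorem}

The proofs are in Appendix \ref{app:main}. Theorem \ref{t:when} shows that the harm needs no special configuration: over a wide range of odds ratios it occurs in every nondegenerate model. Theorem \ref{t:size} shows that the harm is limited by the strength of the measured confounders alone. Table \ref{tab:amp} gives some values. For scale, moving the probability of treatment from $0.15$ to $0.85$ corresponds to an odds ratio of about $32$.

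\begin{table}[ht]
\centering
\begin{tabular}{|l|ccccccc|}
\hline
Measured odds ratio $\Lambda$&2&4&9&16&25&32&34\\
\hline
Worst-case amplification&1.13&1.56&2.78&4.52&6.76&24.0&$\infty$\\
\hline
\end{tabular}
\caption{The supremum of $|\psi-\patt|/|\psi^\circ-\patt|$ in Theorem \ref{t:size}.}\label{tab:amp}
\end{table}

Known effect modifiers $V$ can be included. Suppose the assumptions hold within levels of $V$, with the same direction of $\tau$ and the same sign of $\alpha_0-\alpha_1$ in each. Compute $\psi$ and $\psi^\circ$ within levels, and average both over $V$ among the treated target. The overall $\phi$ is then a weighted mean of the level-specific values, so both theorems continue to hold. They then describe what happens when $W$ is added to the transport adjustment set $V$.

Monotonicity of $\tau$ can be dropped if we compare worst cases.
\begin{corollary}\label{c:tv} (Arbitrary effect modification by $U$)
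Fix a law of $(S,W,U,A)$ satisfying Assumptions \ref{a:pos}--\ref{a:logit} with $\Gamma,\Lambda\le17+12\sqrt2$. Suppose Assumption \ref{a:did} holds, and let $\tau$ in Assumption \ref{a:mono} range over all measurable functions with $|\tau|\le1$. Then $\sup_\tau|\psi^\circ-\patt|\le\sup_\tau|\psi-\patt|$.
\end{corollary}

The classical problem of adjusting for an instrument is the limit in which the whole target is treated.
\begin{corollary}\label{c:iv} (Adjusting for an instrument)
Consider a single population satisfying Assumptions \ref{a:ind} and \ref{a:logit} with $\Gamma=\infty$, and an outcome $Y=Y(A)$. Suppose $\E[Y(a)\mid U,W,A]=\tau_a(U)$, with $\tau_0$ and $\tau_1$ nondecreasing and integrable. Let $B_{\rm crude}$ and $B_{\rm adj}$ be the biases for $\E[Y(1)-Y(0)]$ of the crude and the $W$-standardized differences in means. Then
\[
0\le B_{\rm crude}\le B_{\rm adj}\le\frac{(\Lambda+1)^2}{4\Lambda}\,B_{\rm crude},
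\]
and the constant cannot be reduced.
\end{corollary}
The first two inequalities are of the kind established in \cite{ding}. The third is the new part. It is a counterpart of the linear factor $1/(1-R^2)$ that holds for any distribution of the confounder and the instrument, and its constant is the one familiar from the Kantorovich inequality.

\subsection{Many confounders, and confounders that modify the effect}
The logistic link determines the constants above, but the direction of the result holds more widely. Let $W=(W_1,\dots,W_d)$, and for $j=0,\dots,d$ define
\[
\psi_j=\E\left[\frac{\E[\pi(W)\eta(W)\mid W_1,\dots,W_j,S=0]}{\E[\pi(W)\mid W_1,\dots,W_j,S=0]}\ \middle|\ A=1,S=0\right].
\]
Then $\psi_0=\psi^\circ$ and $\psi_d=\psi$. If $W\ind S$, then $\psi_j$ is the transport formula that standardizes over the first $j$ confounders.

\begin{theorem}\label{t:many} (Each further confounder adds bias)
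Let Assumptions \ref{a:did}--\ref{a:ind} and \ref{a:mono} hold. Suppose
\[
P(A=1\mid U,W,S)=L(\alpha_S+X_1+\dots+X_d+U),
\]
where $L:\mathbb R\to(0,1)$ is increasing and log-concave, and $X_j$ is a function of $W_j$. Suppose that in the target the $W_j$ are independent and $U,X_1,\dots,X_d$ have log-concave densities. Then the sequence $\patt,\psi_0,\psi_1,\dots,\psi_d$ is monotone.
\end{theorem}

This covers the probit, logit and complementary log-log links, with no limit on the strength of confounding. The two ends of the sequence can behave very differently. Take $L=F$, standard normal $X_j$ in both populations, a uniform $U$, and $\alpha_s=\sqrt d\,\Phi^{-1}(p_s)$, so that the treatment rates tend to $p_1<p_0$. As $d\to\infty$,
\begin{equation}\label{eq:limit}
\psi_0-\patt\to0,\qquad
\psi_d-\patt\to\Big(1-\frac{p_1}{p_0}\Big)\frac{\Cov\{\tau(U),e^U\}}{\E[e^U]}.
\end{equation}
The untransported SATT becomes correct, while the fully adjusted formula does not. Overlap between the treated groups also deteriorates in this limit, although positivity holds for each $d$.

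Finally, adjustment has a benefit when $W$ does modify the effect. The next result finds the point at which the benefit always outweighs the harm.

\begin{theorem}\label{t:mod} (When adjustment is safe)
Fix $\Lambda>1$, $1<\Gamma\le17+12\sqrt2$, $M>0$ and $\theta\in\mathbb R$. Let Assumptions \ref{a:did}--\ref{a:logit} hold, and suppose $\E[Y_1(1)-Y_1(0)\mid U,W,S,A]=\tau(U)+\theta X$, where $\tau$ is nondecreasing with range at most $M$. Then $|\psi-\patt|\le|\psi^\circ-\patt|$ for every such distribution if and only if
\[
\theta\ge\frac M4\cdot\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}.
\]
\end{theorem}

The threshold can be compared with $M/\log\Gamma$, the average slope of an effect that changes by $M$ over the range of $U$. It is $7\%$ of that slope when $\Gamma=3$, $27\%$ when $\Gamma=9$, and $62\%$ when $\Gamma=17+12\sqrt2$. The advice in \cite{renson} is therefore sound for confounders that modify the effect appreciably and in the same direction as $U$. The corollaries and the results of this subsection are proved in Appendix \ref{app:ext}.

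\section{Estimators}\label{sec:est}
Estimating $\psi^\circ$ requires only a small change to the estimators in \cite{renson}, and does not use treatment data from the target. Let $P_n$ denote the pooled sample mean and $\omega(W)=P(S=0\mid W)/P(S=1\mid W)$. G-computation and weighted estimators are
\[
\widehat\psi^\circ_{gcomp}=\frac{P_n\{(1-S)\,\widehat\pi\,(\widehat m_1-\widehat m_0)\}}{P_n\{(1-S)\,\widehat\pi\}},\qquad
\widehat\psi^\circ_{iow}=\frac{P_n\big\{S\,\widehat\omega\,\frac{A-\widehat\pi}{1-\widehat\pi}\,(Y_1-Y_0)\big\}}{P_n\{S\,\widehat\omega A\}}.
\]
Suppose the data are independent and identically distributed, $W$ takes finitely many values, the models are saturated, and the outcomes have finite variance. These estimators and the corresponding estimator of $\psi$ are then smooth functions of cell frequencies and means, so they are jointly asymptotically normal by the delta method.

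The pair $(\psi,\psi^\circ)$ also bounds the PATT. Let Assumptions \ref{a:did}--\ref{a:mono} hold with $\Gamma\le17+12\sqrt2$. Appendix \ref{app:main} shows that $0\le\phi\le\kappa(\Lambda)$, so by \eqref{eq:phi},
\begin{equation}\label{eq:bound}
\patt\le\psi-\frac{\psi-\psi^\circ}{\kappa(\Lambda)}\qquad\text{if }\psi>\psi^\circ,
\end{equation}
and the reverse inequality holds if $\psi<\psi^\circ$. The direction of $\tau$ need not be known.

With richer covariates the bias can be removed. Suppose every target value $w$ has a sample value $w'$ with $\pi(w')=P(A=1\mid W=w,S=0)$. The two strata then have the same value of $\alpha_S+X$, so using $\eta(w')$ in place of $\eta(w)$ in \eqref{eq:psi} gives the PATT. This is an application of index sufficiency in selection models \cite{heckman}.

\section{Example analysis}\label{sec:ex}
We give the motivating example hypothetical numbers. In both populations, a quarter of buildings have a manager ($W=1$) and, independently, half are poorly ventilated. A manager multiplies the odds of a ban by $9$, poor ventilation by $3$, and the subsidy by $3$. Table \ref{tab:ex} lists the resulting probabilities. A ban lowers log nicotine by $1$ in poorly ventilated buildings and has no effect elsewhere.

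\begin{table}[ht]
\centering
\begin{tabular}{|l|cc|cc|}
\hline
&\multicolumn{2}{c|}{Sample}&\multicolumn{2}{c|}{Target}\\
Ventilation&Good&Poor&Good&Poor\\
\hline
$W=0$&0.10&0.25&0.25&0.50\\
$W=1$&0.50&0.75&0.75&0.90\\
\hline
\end{tabular}
\caption{Probability of adopting a ban.}\label{tab:ex}
\end{table}

The stratum effects are $\eta(0)=-5/7$ and $\eta(1)=-3/5$. Managers are present in $54\%$ of treated sample buildings and $42\%$ of treated target buildings. An analyst would see both effect heterogeneity and imbalance, which are the usual reasons to adjust. However,
\[
\patt=-\tfrac{8}{13}\approx-0.615,\qquad \psi^\circ=\mathrm{SATT}=-\tfrac{15}{23}\approx-0.652,\qquad \psi=-\tfrac{303}{455}\approx-0.666 .
\]
Transporting over $W$ increases the bias by $37\%$. Since $\kappa(9)=0.64$, the reversed form of \eqref{eq:bound} gives $\patt\ge-0.645$, which excludes both $\psi$ and $\psi^\circ$.

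\section{Discussion}\label{sec:disc}
The collider that makes $U$-homogeneity relevant to transported DID also changes how covariates should be chosen. It makes a measured confounder look imbalanced between the treated groups, and it makes the same confounder look like an effect modifier. When both appearances are due to the collider, acting on them moves the estimate the wrong way. The choice of variables for \eqref{eq:psi} therefore needs substantive knowledge of effect modification. A confounder believed not to modify the effect can be kept in the DID step and weighted as in \eqref{eq:psio}. None of this affects the identification theorem of \cite{renson}, which assumes $U$-homogeneity.

Our results have limits. They assume that $U$ is independent of the added covariates and of the population, and that the treatment model has no interactions. They concern bias and not variance. The parameter $\Lambda$ is an odds ratio conditional on $U$, so the observed odds ratio is only a lower bound for it. Finally, Theorem \ref{t:size} is sharp when $U$ is unrestricted. The first term in $\kappa(\Lambda)$ is approached for every $\Gamma>1$, but our construction for the second lets $\Gamma$ grow. We have not determined the best constant for fixed $\Gamma$ in the range $\Lambda<27.8$ (approximately) where the second term is the larger.

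\appendix
\numberwithin{equation}{section}

\section{Proof of the main results}\label{app:main}

\subsection{Notation}
Changing the sign of the outcome if necessary, take $\tau$ nondecreasing. Put $\Delta=\alpha_0-\alpha_1$, and absorb $\alpha_1$ into $X$. Let $\lambda=\log\Lambda$, and let $\mu$ be the law of $X$ given $S=0$. Define
\[
G(x)=\E[F(x+U)],\qquad k(x)=\E[\tau(U)F(x+U)]/G(x),
\]
and the probability measures $Q_0(dx)\propto G(x+\Delta)\mu(dx)$ and $Q_1(dx)\propto G(x)\mu(dx)$. By Bayes' rule, $\pi(W)=G(X)$, $\eta(W)=k(X)$, and
\begin{equation}\label{eq:rep}
\psi=\int k\,dQ_0,\qquad \psi^\circ=\int k\,dQ_1,\qquad \patt=\int k(x+\Delta)\,Q_0(dx).
\end{equation}
In constructing examples we specify only $\mu$, $\Delta$, $\tau$ and the law of $U$. Each example is completed by taking $W=X\ind S$ and $Y_t(a)=U+(1+t)X+at\,\tau(U)$, which satisfies Assumptions \ref{a:did} and \ref{a:pos}.

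Write $p=F(x+U)$. Let $\E_x$ denote expectation after reweighting the law of $U$ by $p/G(x)$, and let $\bar p=\E_x[p]$. Since $F'=F(1-F)$, differentiation gives $(\log G)'=1-\bar p$ and
\begin{equation}\label{eq:deriv}
k'(x)=-\Cov_x\{\tau(U),p\},\qquad(\log G)''(x)=2\Var_x(p)-\bar p(1-\bar p).
\end{equation}
We repeatedly use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance, which is positive if one is strictly increasing and the other is not almost surely constant. In particular, $k$ is strictly decreasing unless $\tau(U)$ is constant, and then $\psi-\patt$ has the sign of $\Delta$.

\subsection{Four lemmas}
\begin{lemma}\label{l:lc}
If $\Gamma\le17+12\sqrt2$, then $\log G$ is strictly concave. If $\Gamma>17+12\sqrt2$, there is a two-point law of $U$ with $(\log G)''(0)>0$.
\end{lemma}
\begin{proof}
For finite $\Gamma$ we have $p_-\le p\le p_+$, where $p_\pm$ have odds $g\Gamma^{\pm1/2}$ for some $g>0$. Put $c=\Gamma^{1/2}+\Gamma^{-1/2}$. From $\E_x[(p_+-p)(p-p_-)]\ge0$ we get $\Var_x(p)\le(p_+-\bar p)(\bar p-p_-)$. Hence
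\[
\frac{\Var_x(p)}{\bar p(1-\bar p)}\le1-\frac{p_+p_-}{\bar p}-\frac{(1-p_+)(1-p_-)}{1-\bar p}
\le1-\frac{(1+g)^2}{1+cg+g^2}\le\frac{c-2}{c+2},
\]
by the Cauchy--Schwarz inequality and then $4g\le(1+g)^2$. The last expression is at most $1/2$ exactly when $c\le6$, that is, when $\Gamma\le17+12\sqrt2$. In that case $\log G$ is concave by \eqref{eq:deriv}. It is real analytic, and it is not affine because $G$ is bounded and nonconstant. It is therefore strictly concave.

For the second claim we may take $\Gamma$ finite. Let $U=\pm\frac12\log\Gamma$ with probabilities proportional to $1/F(\pm\frac12\log\Gamma)$. Under $\E_0$ the two values are equally likely, and
\begin{equation}\label{eq:two}
p=\tfrac12\Big(1\pm\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}\Big).
\end{equation}
Thus $\Var_0(p)/\{\bar p(1-\bar p)\}=(c-2)/(c+2)>1/2$.
\end{proof}

The remaining lemmas place no restriction on $\Gamma$. For $\ell,\delta>0$ write
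\[
\xi=\tanh(\ell/4),\qquad\zeta=\tanh(\delta/4),\qquad r(\ell,\delta)=\frac{1+\xi\zeta}{1-\xi\zeta}=\frac{\cosh\{(\ell+\delta)/4\}}{\cosh\{(\ell-\delta)/4\}}.
\]

\begin{lemma}\label{l:cross}
For every $x$, $G(x+\ell)G(x+\delta)\le r(\ell,\delta)^2\,G(x)G(x+\ell+\delta)$.
\end{lemma}
\begin{proof}
Using $F(s)=e^{s/2}/\{2\cosh(s/2)\}$ and putting $t=s+(\ell+\delta)/2$,
\[
\frac{F(s+\ell)F(s+\delta)}{F(s)F(s+\ell+\delta)}=\frac{\cosh t+\cosh\{(\ell+\delta)/2\}}{\cosh t+\cosh\{(\ell-\delta)/2\}}\le r^2,
\]
since the middle expression is largest at $t=0$. For $v>0$ let $Z_v=F(x+v+U)/F(x+U)$. This is decreasing in $U$, and $\E_x[Z_v]=G(x+v)/G(x)$. By association and the display,
\[
\E_x[Z_\ell]\,\E_x[Z_\delta]\le\E_x[Z_\ell Z_\delta]\le r^2\,\E_x[Z_{\ell+\delta}].\qedhere
\]
\end{proof}

Let $\mathcal C$ be the set of locally uniform limits of finite sums $c_0+\sum_{j\ge1}c_j\{1-F(x+v_j)\}$ with $c_j\ge0$ for $j\ge1$. Since $F(-x)=1-F(x)$, this set is preserved by the map $q(x)\mapsto-q(-x)$. The next lemma reduces an arbitrary confounder to a single logistic curve. Its proof uses the interlacing argument that is standard for Pick functions \cite{donoghue}.

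\begin{lemma}\label{l:mix}
$k\in\mathcal C$.
\end{lemma}
\begin{proof}
First let $U$ take values $u_1<\dots<u_n$ with probabilities $\nu_i>0$. Put $z=e^x$, $t_i=e^{-u_i}$ and $\tau_i=\tau(u_i)$. Then $k=N(z)/g(z)$, where
\[
g(z)=\sum_i\frac{\nu_i}{z+t_i},\qquad N(z)=\sum_i\frac{\nu_i\tau_i}{z+t_i}.
\]
Between consecutive poles, $g$ decreases from $+\infty$ to $-\infty$ with $g'<0$. It therefore has simple zeros $-s_j$ with $t_{j+1}<s_j<t_j$, for $j=1,\dots,n-1$. After multiplication by $\prod_i(z+t_i)$, both $g$ and $N$ are polynomials of degree at most $n-1$. Partial fractions give
\[
k=\E[\tau(U)]+\sum_{j=1}^{n-1}\frac{N(-s_j)}{g'(-s_j)}\cdot\frac1{z+s_j}.
\]
Because $g(-s_j)=0$, we have $N(-s_j)=\sum_i\nu_i(\tau_i-\tau_j)/(t_i-s_j)$. Every term of this sum is nonpositive, so the coefficients $N(-s_j)/g'(-s_j)$ are nonnegative. Also $s_j/(z+s_j)=1-F(x-\log s_j)$. Hence $k\in\mathcal C$.

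For general $U$, let $U_n$ be $\lfloor nU\rfloor/n$ truncated to $[-n,n]$. Then $\E[\tau(U)\mid U_n]$ is nondecreasing in $U_n$, so $\E[\tau(U)F(x+U_n)]/\E[F(x+U_n)]$ belongs to $\mathcal C$. It converges locally uniformly to $k$ by dominated convergence, since $|F(x+U_n)-F(x+U)|\le\min(1,|U_n-U|)$.
\end{proof}

\begin{lemma}\label{l:two}
Let $q=1-F$ and $x_2=x_1+\ell$. Put $D=q(x_1)-q(x_2)$, $d_i=q(x_i)-q(x_i+\delta)$, $r=r(\ell,\delta)$, and
\[
\Theta=\frac{D(r^2-1)}{(\sqrt{d_2}+r\sqrt{d_1})^2},\qquad
\kappa_1=\frac{\xi^2}{1-\xi^2}=\sinh^2\frac\ell4,\qquad
\kappa_2=\frac{4\xi^2}{(1+\xi^2)^2}=\tanh^2\frac\ell2 .
\]
Then $\Theta\le\max(\kappa_1,\kappa_2)=\kappa(e^\ell)$. Moreover, $\Theta\le\kappa_2+\kappa_1(1+\kappa_1)(1-\zeta^2)$.
\end{lemma}
\begin{proof}
We have $q(s)-q(t)=\sinh\{(t-s)/2\}/\{2\cosh(s/2)\cosh(t/2)\}$ and $q(x_1+\delta)-q(x_2+\delta)=D-d_1+d_2$. Therefore
\begin{equation}\label{eq:cr}
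\frac{D(D-d_1+d_2)}{d_1d_2}=\frac{\sinh^2(\ell/2)}{\sinh^2(\delta/2)}=\Big\{\frac{\xi(1-\zeta^2)}{\zeta(1-\xi^2)}\Big\}^2 .
\end{equation}
Since $|(\log F')'|\le1$, we have $e^{-\ell}\le d_2/d_1\le e^\ell$. So $\sqrt{d_2/d_1}=(1-h)/(1+h)$ for some $|h|\le\xi$. With $b=\xi\zeta$, substitution gives
\[
\Theta=\frac D{d_1}\cdot\frac{b(1+h)^2}{(1+bh)^2}.
\]
Equation \eqref{eq:cr} then becomes $\Theta^2-\sigma\Theta=\epsilon^2$, where
\[
\sigma=\frac{4bh}{(1+bh)^2},\qquad\epsilon=\frac{\kappa_1Z}{(1+bh)^2},\qquad Z=(1-\zeta^2)(1-h^2).
\]
Write $\kappa=\max(\kappa_1,\kappa_2)$. As $\Theta$ is the positive root, the first claim is equivalent to
\begin{equation}\label{eq:goal}
\sigma/\kappa+\epsilon^2/\kappa^2\le1 .
\end{equation}
The identity $(1+bh)^2-(1-b^2)(1-h^2)=(b+h)^2$ gives
\begin{equation}\label{eq:eps}
\epsilon\le\kappa_1\frac{1-\zeta^2}{1-b^2}\le\kappa_1.
\end{equation}
This proves \eqref{eq:goal} when $h\le0$, because then $\sigma\le0$.

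For $h>0$, put $v=\zeta h/\xi$, so that $0<v\le\zeta$ and $bh=\xi^2v$. Then
\begin{equation}\label{eq:sig}
\frac\sigma\kappa\le\frac\sigma{\kappa_2}=1-\frac{(1-v)(1-\xi^4v)}{(1+\xi^2v)^2}.
\end{equation}
We have both $Z\le1-v^2$ and $Z\le(1-\zeta h)^2=(1-\xi v)^2$. Multiplying these and using $1-\xi v\le1-\xi^4v$,
\[
Z^2\le(1-v)(1-\xi^4v)\,(1+v)(1-\xi v).
\]
Hence \eqref{eq:goal} follows from
\[
(\kappa_1/\kappa)^2(1+v)(1-\xi v)\le(1+\xi^2v)^2 .
\]
If $\xi\ge1/2$, the left side is at most $1+(1-\xi)v\le1+2\xi^2v$. If $\xi<1/2$, then $\kappa_1/\kappa\le(1+\xi^2)^2/\{4(1-\xi^2)\}\le25/48$, and the left side is less than $1$. This proves the first claim.

For the second claim, note that $\Theta\le\max(\sigma,0)+\epsilon$. Now use $\sigma\le\kappa_2$ from \eqref{eq:sig}, together with \eqref{eq:eps} and $1/(1-b^2)\le1+\kappa_1$.
\end{proof}

\subsection{Proof of Theorem \ref{t:size}}
\emph{Upper bound.} Let $Q$ be a probability measure on a compact interval of length $\lambda$, and let $\delta>0$. Let $R$ be positive and continuous on that interval, with $\int R\,dQ=1$ and
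\begin{equation}\label{eq:R}
R(x_2)\le r(x_2-x_1,\delta)^2R(x_1)\qquad\text{whenever }x_1<x_2 .
\end{equation}
We claim that for every $q\in\mathcal C$,
\begin{equation}\label{eq:claim}
\int q\,(1-R)\,dQ\le\kappa(\Lambda)\int\{q(x)-q(x+\delta)\}\,Q(dx).
\end{equation}
Both sides are linear in $q$, vanish on constants, and are continuous under locally uniform limits. After a translation it is enough to treat $q=1-F$.

Both sides are also linear in $Q$, and $Q$ is a mixture of laws with at most two atoms under each of which $R$ has mean one. To see this, use point masses on $\{R=1\}$. For each pair with $R(x)<1<R(x')$, take the law on $\{x,x'\}$ under which $R$ has mean one, and mix these laws by the measure
\[
\{R(x')-R(x)\}\,Q(dx)Q(dx')\Big/\int(R-1)_+\,dQ .
\]
The claim is trivial for the point masses. So suppose $Q$ has masses $w_1,w_2>0$ at $x_1<x_2$, and put $\rho=R(x_2)/R(x_1)$. In the notation of Lemma \ref{l:two}, the left side of \eqref{eq:claim} is $Dw_1w_2(\rho-1)/(w_1+\rho w_2)$, and the integral on the right is $w_1d_1+w_2d_2$. We may assume $\rho>1$. By the Cauchy--Schwarz inequality,
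\[
(w_1+\rho w_2)(w_2d_2+w_1d_1)\ge w_1w_2\big(\sqrt{d_2}+\sqrt{\rho d_1}\big)^2 .
\]
The ratio of the two integrals is thus at most $D(1-1/\rho)/(\sqrt{d_2/\rho}+\sqrt{d_1})^2$. This increases with $\rho$, so by \eqref{eq:R} it is at most $\Theta$. Lemma \ref{l:two} and the monotonicity of $\kappa$ prove \eqref{eq:claim}.

Now take $Q=Q_0$ and $R=dQ_1/dQ_0\propto G(x)/G(x+\Delta)$. If $\Delta>0$, Lemma \ref{l:cross} gives \eqref{eq:R} with $\delta=\Delta$. By Lemma \ref{l:mix} we may take $q=k$, and \eqref{eq:claim} reads $\psi-\psi^\circ\le\kappa(\Lambda)(\psi-\patt)$. If $\Delta=-\delta<0$, Lemma \ref{l:cross} at $x=x_1-\delta$ gives $R(x_1)\le r(x_2-x_1,\delta)^2R(x_2)$. Reflect $Q$ and $R$ about zero and take $q(x)=-k(-x)$. Then \eqref{eq:claim} reads $\psi^\circ-\psi\le\kappa(\Lambda)(\patt-\psi)$. In both cases $\phi\le\kappa(\Lambda)$.

\emph{Sharpness of the first term.} Let $U=\pm\varepsilon$ with equal probabilities, and $\tau(u)=u/\varepsilon^2$. As $\varepsilon\to0$, $G\to F$ and $k\to1-F$. Let $\mu$ have masses proportional to $1/F(\pm\lambda/2)$ at $\pm\lambda/2$, so that $Q_1$ becomes uniform on these two points. Letting $\varepsilon\to0$ and then $\Delta\to0$ in \eqref{eq:rep},
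\begin{equation}\label{eq:sharp1}
\phi\to\frac{\Var_{Q_1}\{F(X)\}}{\E_{Q_1}[F(X)\{1-F(X)\}]}=\sinh^2\frac\lambda4=\frac{(\sqrt\Lambda-1)^2}{4\sqrt\Lambda}.
\end{equation}
This construction is available for every $\Gamma>1$.

\emph{Sharpness of the second term.} Let $U=K$ with probability $e^{-2K}$ and $U=-K$ otherwise. Let $\tau(u)=I(u>0)$, and let $\mu$ be uniform on $\{\pm\lambda/2\}$. As $\Delta\to\infty$, $Q_0\to\mu$ and $\patt\to e^{-2K}$. Next let $K\to\infty$. Then $e^KG(x)\to e^x$ and $e^Kk(x)\to e^{-x}$, so
\begin{equation}\label{eq:sharp2}
e^K(\psi,\ \psi^\circ,\ \patt)\to\big(\cosh(\lambda/2),\ 1/\cosh(\lambda/2),\ 0\big).
\end{equation}
Hence $\phi\to\tanh^2(\lambda/2)=\{(\Lambda-1)/(\Lambda+1)\}^2$.

\emph{The amplification factor.} By \eqref{eq:phi} the ratio of the biases is $1/|1-\phi|$. We have $\kappa(\Lambda)<1$ exactly when $\Lambda<17+12\sqrt2$. The supremum is then $1/\{1-\kappa(\Lambda)\}$, which is the stated maximum. For larger $\Lambda$, use \eqref{eq:sharp1} with odds ratios increasing to $17+12\sqrt2$, so that $\phi$ tends to $1$ from below. \qed

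\subsection{Proof of Theorem \ref{t:when}}
Assume $\Delta\ne0$ and $\tau(U)$ is nonconstant, since otherwise the three quantities in \eqref{eq:rep} coincide. By \eqref{eq:phi}, the inequality in the theorem is equivalent to $0\le\phi\le2$.

Let $\Gamma\le17+12\sqrt2$. By Lemma \ref{l:lc}, $R=dQ_1/dQ_0$ is strictly increasing if $\Delta>0$ and strictly decreasing if $\Delta<0$. Since $\psi-\psi^\circ=-\Cov_{Q_0}(k,R)$, association gives $\phi\ge0$, with strict inequality unless $\mu$ is a point mass. The second term in $\kappa(\Lambda)$ is less than $1$, and the first equals $(\Lambda^{1/2}+\Lambda^{-1/2}-2)/4$. Hence $\kappa(\Lambda)\le2$ exactly when $\Lambda\le49+20\sqrt6$, and $\kappa(\Lambda)\le1$ exactly when $\Lambda\le17+12\sqrt2$. Theorem \ref{t:size} now gives sufficiency and the last two assertions.

For necessity, if $\Lambda>49+20\sqrt6$, then \eqref{eq:sharp1} gives a model with $\phi>2$. If $\Gamma>17+12\sqrt2$, take $\tau(u)=u$ and the two-point $U$ of Lemma \ref{l:lc}. Let $\mu$ be uniform on $\{\pm\varepsilon\}$ and $\Delta=\varepsilon$, where $2\varepsilon\le\lambda$ and $\log G$ is strictly convex on $[-\varepsilon,2\varepsilon]$. Then $R(\varepsilon)<R(-\varepsilon)$, so $\phi<0$. \qed

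\section{Proof of the extensions}\label{app:ext}

\subsection{Proof of Corollary \ref{c:tv}}
Let $H(u)=\int F(u+x)\mu(dx)$, which is log-concave by Lemma \ref{l:lc} applied to $X$. By \eqref{eq:rep}, $\psi^\circ$ and the PATT are the means of $\tau(U)$ after reweighting the law of $U$ in proportion to $H(u)$ and $H(u+\Delta)$, respectively. The ratio of these weights is monotone, so the difference of the normalized weights changes sign at most once. The supremum of $|\psi^\circ-\patt|$ is therefore attained by a monotone $\tau$ with values $\pm1$. Apply Theorem \ref{t:when} to this $\tau$. \qed

\subsection{Proof of Corollary \ref{c:iv}}
Define $k$ with $\tau=\tau_1$, and let $\mu$ be the law of $X$. The treated arm contributes
\[
b_{\rm crude}=\int k\,dQ_1-\E[\tau_1(U)],\qquad b_{\rm adj}=\int k\,d\mu-\E[\tau_1(U)]
\]
to the two biases. Since $k$ decreases to $\E[\tau_1(U)]$ and $G$ is increasing, $0\le b_{\rm crude}\le b_{\rm adj}$.

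The second bound in Lemma \ref{l:two} increases with $\ell$. So \eqref{eq:claim} also holds with that bound, evaluated at $\ell=\lambda$, in place of $\kappa(\Lambda)$. Let $\delta=\Delta\to\infty$, so that $\zeta\to1$ and $Q_0\to\mu$. We obtain $b_{\rm adj}-b_{\rm crude}\le\tanh^2(\lambda/2)\,b_{\rm adj}$, that is,
\[
b_{\rm adj}\le\frac{(\Lambda+1)^2}{4\Lambda}\,b_{\rm crude}.
\]
For the untreated arm, replace $(A,X,U)$ by $(1-A,-X,-U)$ and use the nondecreasing function $-\tau_0(-u)$. Adding the two arms proves the inequalities. Sharpness follows from \eqref{eq:sharp2} with $\tau_0$ constant. \qed

\subsection{Proof of Theorem \ref{t:many} and of the limit \eqref{eq:limit}}
Take $\tau$ nondecreasing, absorb $\alpha_1$ into $L$, and suppose $\Delta\ge0$. For $\Delta\le0$ the resulting inequalities are reversed. With all expectations taken in the target, define
\[
L_j(t)=\E[L(t+X_{j+1}+\dots+X_d)],\qquad G_j(t)=\E[L_j(t+U)],\qquad k_j(t)=\frac{\E[\tau(U)L_j(t+U)]}{G_j(t)}.
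\]
Convolutions of log-concave functions are log-concave \cite{prekopa}, so $L_j$ and $G_j$ are log-concave. For $t'>t$ the ratio $L_j(t'+u)/L_j(t+u)$ is then nonincreasing in $u$, and $k_j$ is nonincreasing by association. In particular, $\patt=k_0(\Delta)\le k_0(0)=\psi_0$.

With $T_j=X_1+\dots+X_j$, we have $\psi_j=\E[k_j(T_j)\mid A=1,S=0]$. Let $\mu_j$ be the law of $X_j$ in the target. Given $T_{j-1}=t$, $A=1$ and $S=0$, the law of $X_j$ is proportional to $G_j(t+x+\Delta)\mu_j(dx)$. On the other hand, $k_{j-1}(t)$ is the mean of $k_j(t+x)$ under the law proportional to $G_j(t+x)\mu_j(dx)$. The density of the first law with respect to the second is nonincreasing in $x$, as is $k_j(t+x)$. Association gives
\[
\E[k_j(T_j)\mid T_{j-1}=t,A=1,S=0]\ge k_{j-1}(t).
\]
Averaging over $t$ gives $\psi_j\ge\psi_{j-1}$.

For \eqref{eq:limit}, keep the intercepts explicit and write $X_1+\dots+X_d=\sqrt d\,N$ with $N$ standard normal. Almost surely, $G(\alpha_s+\sqrt d\,N)$ tends to the indicator of $E_s=\{N>-\Phi^{-1}(p_s)\}$, and $E_1\subset E_0$. The function $k$ is bounded, with limits $k_+=\E[\tau(U)]$ at $+\infty$ and $k_-=\E[\tau(U)e^U]/\E[e^U]$ at $-\infty$. By dominated convergence, the PATT and $\psi_0$ tend to $k_+$, while $\psi_d$ tends to $\{p_1k_++(p_0-p_1)k_-\}/p_0$. \qed

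\subsection{Proof of Theorem \ref{t:mod}}
The term $\theta X$ contributes equally to $\psi$ and to the PATT. Therefore
\[
\psi-\patt=\int\{k(x)-k(x+\Delta)\}\,Q_0(dx),\qquad\psi^\circ-\psi=\Cov_{Q_0}\{k(X)+\theta X,\ R(X)\},
\]
where $R=dQ_1/dQ_0$. Let $\theta^*$ be the threshold in the theorem. The range of $p=F(x+U)$ is at most $(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$, and a covariance is at most a quarter of the product of the two ranges. Hence $-k'\le\theta^*$ by \eqref{eq:deriv}.

If $\theta\ge\theta^*$, then $k(x)+\theta x$ is nondecreasing. By Lemma \ref{l:lc} and association, both displayed differences are nonnegative when $\Delta\ge0$ and nonpositive when $\Delta\le0$. So $\psi$ lies between the PATT and $\psi^\circ$.

If $\theta<\theta^*$, take the law of $U$ leading to \eqref{eq:two} and $\tau(u)=M\,I(u>0)$. Then $k'(0)=-\theta^*$, so $k(x)+\theta x$ is strictly decreasing near zero. Fix $\Delta>0$ and let $\mu$ be uniform on $\{\pm\varepsilon\}$. As $\varepsilon\to0$, the difference $\psi^\circ-\psi$ is negative and tends to zero, while $\psi-\patt\to k(0)-k(\Delta)>0$. For small $\varepsilon$ we thus have $\patt<\psi^\circ<\psi$. \qed

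\end{document}
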